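# Minibatch SGD with Large Learning Rates: Iterated-Logarithm Stabilization & Tower Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, SGD with a large constant stepsize $\eta$ is known to stabilize the cross-entropy loss within $\tilde O(\eta)$ iterations, which gives an $O(T^{-2})$ rate. Full-batch gradient descent needs a power of $\log\eta$ iterations in the worst case. We show that minibatch noise shortens the unstable phase far below both. For linear predictors and every batch size $b\ge2$, its length is at most a power of the iterated logarithm $\log^*\eta$, and one such factor is necessary. The last-iterate loss therefore decays like the reciprocal of a tower of exponentials. Moreover, the expected number of iterates with loss above $O(\ln\eta/\eta)$ is bounded independently of $\eta$. All bounds are uniform over datasets of a given size and margin. For $b=1$ we prove a polylogarithmic bound and show that both stronger conclusions fail.

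**Keywords:** Edge of Stability, Large Stepsizes, Minibatch Noise

## 1 Introduction

The textbook analysis of the stochastic gradient iteration
$$W_{t+1}=W_t-\eta g_t$$
keeps $\eta$ below the inverse curvature and treats gradient noise as an error term. Training often takes place outside this range, at the *Edge of Stability* (Cohen et al., 2021), where the loss oscillates but still makes rapid progress.

Separable classification offers a precise model of this behavior. Wu et al. (2024) showed that gradient descent (GD) on the logistic loss oscillates for $O(\eta)$ steps and then converges at rate $\tilde O(1/(\eta t))$. The length of the first phase determines the largest stepsize usable within a budget of $T$ steps, and hence the final loss. For GD, its worst-case length is now known to be polylogarithmic in $\eta$ (Gong and Li, 2026; Wen et al., 2026).

For SGD, Emmanouilidis et al. (2026b) proved a bound nearly linear in $\eta$ and deduced an $O(T^{-2})$ rate. Acceleration thus tolerates noise. We ask whether it can also benefit from noise:

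<p align="center"><i>Can SGD leave the unstable phase sooner than gradient descent?</i></p>

In the worst case over datasets it can, as soon as a batch has two entries. A long unstable trajectory must repeatedly bring a well-classified example back to a narrow range of margins. This requires steps of finely tuned length, which random multiplicities in the batch disrupt.

**Our contributions.**

1. **Stabilization in iterated-logarithmic time.** For $b\ge2$, we replace the $\tilde O(\eta/\delta^2)$ stabilization time by $O((\log^*\eta)^{m-2}\ln(e/\delta))$. Here $\delta$ is the failure probability, and $m$ is controlled by both the rank and the margin (Theorem 4.1).
2. **Tower rates.** A constant stepsize gives last-iterate loss $1/\mathrm{tow}(\Omega(T^{1/(m-2)}))$, where $\mathrm{tow}(k)$ is a tower of $k$ twos (Corollary 4.2).
3. **Arbitrary accuracy from a fixed budget.** The best iterate reaches any target loss within a number of steps independent of the target. For two classes, so does the last iterate (Theorem 4.3).
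4. **Lower bounds.** On rank-three data, the worst-case stabilization time is $\Theta(\log^*\eta)$ for $b\ge2$ and $\Theta(\log\eta)$ for $b=1$ (Theorem 5.1).

## 2 Problem Setup & Assumptions

We are given $n\ge2$ examples $(x_i,y_i)\in\mathbb R^d\times[K]$ with $K\ge2$ and $\|x_i\|\le1$. For $W\in\mathbb R^{d\times K}$, let
$$L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W)=\ln\sum_{k=1}^Ke^{(W^\top x_i)_k}-(W^\top x_i)_{y_i}.$$
Each batch $\mathcal B_t$ is a fresh list of $b$ independent uniform indices, and
$$W_0=0,\qquad W_{t+1}=W_t-\frac\eta b\sum_{i\in\mathcal B_t}\nabla\ell_i(W_t).\tag{SGD}$$

A *constraint* is a pair $j=(i,k)$ with $k\ne y_i$. Its vector is $u_j=x_i(e_{y_i}-e_k)^\top$. There are $N=n(K-1)$ constraints. Norms and inner products of parameter matrices are Frobenius.

**Assumption 2.1 (Separable data).** There are $\gamma\in(0,1]$ and $W_*$ with $\|W_*\|=1$ such that $\langle u_j,W_*\rangle\ge\gamma$ for all $j$.

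Let $r=\dim\operatorname{span}\{u_j\}\le(K-1)\min\{n,d\}$, and set
$$M=n+\frac{8n}{b\gamma^2},\qquad m=\max\big\{2,\min\{r,\lfloor4/\gamma^2\rfloor\}\big\},\qquad Q=\Big(\frac{160b}{\gamma^3}\Big)^m.$$
Define $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\log^*\eta=\min\{k:\mathrm{tow}(k)\ge\eta\}$.

The symbols $C,c,\eta_0$ denote positive constants that depend **only on $n,K,b,\gamma$**. They may change between occurrences.

## 3 Prior State of the Art

The stable set of Emmanouilidis et al. (2026b) is $\mathcal S=\{L\le\tilde L\}$, where
$$\tilde L=\min\Big\{\frac1{16\eta(1+2n/(b\gamma^2))},\frac1{\sqrt2n\eta},\frac1n\Big\}.$$
For $\eta\ge1$, this threshold is of order $1/(\eta M)$ and is at least $1/(16\eta M)$. Their main theorem then reads as follows.

**Theorem 3.1 (Emmanouilidis et al., 2026b).** Fix $T$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the iterates stay in $\mathcal S$ from a time $\tau_\delta=\tilde O(M\eta/(\gamma^2\delta^2))$ onward, and $L(W_T)\le24/(\gamma^2\eta\delta(T-\tau_\delta))$ if $T>\tau_\delta$.

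Optimizing the stepsize gives $L(W_T)=O(M/(\gamma^4\delta^3T^2))$.

More is known for full-batch GD. For two classes, fixed $n$ and a sufficiently small fixed margin, Wen et al. (2026) prove that the worst-case transition time is $\Theta((\log\eta)^{\min\{n,d\}-2})$. Gong and Li (2026) give a polylogarithmic upper bound whose exponent is also controlled by the margin.

Transition times independent of $\eta$ hold for binary data in the plane (Crawshaw and Liu, 2026). They also hold for each fixed multiclass dataset once $\eta$ exceeds a dataset-dependent threshold (Musat and Boumal, 2026). For $d\ge3$, that threshold cannot be bounded in terms of sample size and margin.

## 4 Convergence Guarantees

Define the *stabilization time* $\tau$ as the smallest $s$ such that
$$L(W_t)\le\frac{16}{\eta\,(256M+\gamma^2(t-s))}\qquad\text{for all }t\ge s.\tag{1}$$
From time $\tau$ onward, the iterates stay in $\mathcal S$ and satisfy a last-iterate bound at all times simultaneously. Put
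$$h=\begin{cases}1+\log^*\eta,&b\ge2,\\1+\log_2\eta,&b=1.\end{cases}$$

**Theorem 4.1.** Under Assumption 2.1, let $\eta\ge1$, $b\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\tau\le\min\Big\{C\,h^{m-2}\ln\frac e\delta,\ \ \frac{C_0M}{\gamma^2}\Big(\eta+\ln\frac{MK}{\gamma\delta}\Big)\Big\},$$
where $C_0$ is an absolute constant.

The first bound is the main result. For $b\ge2$, it grows more slowly than any fixed iterate of the logarithm, so it lies below the worst-case lower bound for GD. Our constant $C$ grows at least exponentially in $b$ and $m$.

The second bound gives an improvement at moderate stepsizes too. It replaces $\eta/\delta^2$ in Theorem 3.1 by $\eta$ plus a logarithm. In addition, (1) has no factor $1/\delta$.

**Corollary 4.2.** Under Assumption 2.1, let $m\ge3$ and suppose $k=\lfloor(cT/\ln(e/\delta))^{1/(m-2)}\rfloor\ge1$. If $b\ge2$ and $\eta=\mathrm{tow}(k)$, then with probability at least $1-\delta$,
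$$L(W_T)\le\frac{32}{\gamma^2\,T\,\mathrm{tow}(k)}.$$
For $b=1$, the same holds with $2^k$ in place of $\mathrm{tow}(k)$. If $m=2$, the bound $32/(\gamma^2T\eta)$ holds with the same probability for any $\eta\ge1$ and $T\ge C\ln(e/\delta)$.

Most iterates before time $\tau$ are already very accurate. For $b\ge2$, let
$$q=\begin{cases}1/(2bn),&b\ge n\ln(2nm),\\ n^{-bm},&\text{otherwise}.\end{cases}$$

**Theorem 4.3.** Under Assumption 2.1, let $b\ge2$ and $\eta\ge\eta_0$.

1. Over the whole infinite trajectory,
$$\mathbb E\,\#\Big\{t\ge0:L(W_t)>\frac{2Q\ln\eta}\eta\Big\}\le\Gamma:=\frac{120\,mn}{q\gamma^2}.$$
2. If $K=2$, then for every $T\ge1$,
$$\mathbb P\Big(L(W_T)>\frac{8Q\ln\eta}\eta\Big)\le\frac C{\sqrt T}.$$

Given $\varepsilon>0$, choose $\eta\ge\eta_0$ with $8Q\ln\eta/\eta\le\varepsilon$. Since $m\le4/\gamma^2$, this requires knowing only $n,K,b,\gamma$ and $\varepsilon$. A uniformly random one of the first $\lceil\Gamma/\delta\rceil$ iterates, and hence the best one, has loss at most $\varepsilon$ with probability at least $1-\delta$. For two classes, so does the last iterate once $T\ge C/\delta^2$.

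Neither budget depends on $\varepsilon$. When $b\ge n\ln(2nm)$, the first is also polynomial, because $\Gamma\le960\,bn^2/\gamma^4$.

## 5 Lower Bounds & the Role of the Batch Size

**Theorem 5.1.** Let $n\ge3$, $b\ge1$ and $\eta\ge\eta_0$. There is a dataset with $K=2$, $d=r=3$ and $\gamma=1/3$ on which the following holds with probability at least $(1-2/n)^b$.

1. If $b\ge2$, then $W_t\notin\mathcal S$ for all $t\le\frac12\log^*\eta$.
2. If $b=1$, then $L(W_t)\ge\eta^{-1/2}$, and hence $W_t\notin\mathcal S$, for all $t\le\frac14\ln\eta$.

As in the lower bound for GD, the dataset depends on $\eta$. Here $m=3$, so the dependence on $\eta$ in Theorem 4.1 is optimal in rank three for every batch size. Part 2 also shows that Theorem 4.3 fails for $b=1$.

## 6 Conclusion

Sampling with replacement reduces the worst-case length of the unstable phase from a power of $\log\eta$ to a power of $\log^*\eta$. It also bounds the expected number of large loss values independently of the stepsize. We do not know whether the exponent $m-2$ is necessary for $m\ge4$, or whether $\Gamma$ can be made polynomial for small batches. Our results concern linear predictors and do not address the two-layer networks also studied by Emmanouilidis et al. (2026b).

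## Appendix A. Proof Roadmap

We measure progress by the total *mass* of the updates, which is $O(\eta+\ln t)$ at time $t$ (Lemma C.1). Lemmas C.2 and C.3 reduce the problem to waiting for either a small loss or an update of mass comparable to $\eta$.

A large update makes all constraints aligned with it negligible. At most $m$ such directions can be in effect at once (Lemma C.4), so continued instability must bring a negligible constraint back.

The key step, Lemma C.5, shows that for $b\ge2$ this return overshoots with probability bounded below. An overshoot by $z$ makes an update of mass about $e^z$ available. The mass therefore passes through only $\log^*\eta$ scales (Lemma C.6).

## Appendix B. Additional Related Work

**Stochastic methods and varying stepsizes.** Nacson et al. (2019) analyze small constant stepsizes on separable data. Emmanouilidis et al. (2026a) study exits from and returns to the stable set. Zhang et al. (2025) and Kale et al. (2026) obtain fast rates with adaptive or increasing stepsizes, whereas ours is constant.

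**Techniques we build on.** All lemmas are proved below, but several adapt earlier ideas.

- Lemma C.1 localizes the comparator argument of Wu et al. (2024).
- Lemma C.2 is an exponential-moment version of the drift argument of Emmanouilidis et al. (2026b).
- Frames and their size bound in Lemma C.4 are the reference directions and capacity lemma of Gong and Li (2026).
- Nested phases of geometrically growing mass appear in both Gong and Li (2026) and Wen et al. (2026).
- Our lower bounds use the setup example and backward orbit construction of Wen et al. (2026).
- Musat and Boumal (2026) also compare the iterates with an idealized trajectory over a bounded horizon.

The overshoot lemma, the resulting tower of scales, and the holding-time argument for the last iterate are, to our knowledge, new.

## Appendix C. Proofs of the Convergence Guarantees

### C.1 Notation

The *slack* of constraint $j$ is $\mu_j(W)=\langle u_j,W\rangle-\ln\eta$. Let $\mathcal J_i$ be the set of constraints of example $i$. For $j\in\mathcal J_i$, define
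$$\alpha_j=\frac{e^{-\mu_j}}{1+\eta^{-1}\sum_{j'\in\mathcal J_i}e^{-\mu_{j'}}},\qquad a_i=\sum_{j\in\mathcal J_i}\alpha_j=\eta(1-e^{-\ell_i}),\qquad A=\max_ia_i.$$
Then $v_i:=-\eta\nabla\ell_i=\sum_{j\in\mathcal J_i}\alpha_ju_j$. These formulas give
$$\alpha_j\le e^{-\mu_j},\qquad \tfrac12\min\{\eta,e^{-\mu_j}\}\le A\le\eta,\qquad \tfrac\eta2\min\{\ell_i,1\}\le a_i\le\eta\ell_i\le\sum_{j\in\mathcal J_i}e^{-\mu_j}.\tag{2}$$
In particular,
$$A<\eta/2\quad\Longrightarrow\quad\mu_j\ge-\ln(2A)\ \text{ for all }j.\tag{3}$$
We have $\|u_j\|\le\sqrt2$. For $j,j'\in\mathcal J_i$, we also have $\langle u_j,u_{j'}\rangle\ge\|x_i\|^2\ge\gamma^2/2$.

Each step has the form $\Delta_t=W_{t+1}-W_t=\sum_jw_ju_j$ with $0\le w_j\le\alpha_j$. Its *mass* is
$$\sigma_t=\sum_jw_j=\frac1b\sum_{i\in\mathcal B_t}a_i(W_t).$$
Write $S_{s,t}=\sum_{s\le k<t}\sigma_k$. Then $\sigma_0\ge\eta/2$ and $\gamma S_{s,t}\le\|W_t-W_s\|\le\sqrt2S_{s,t}$.

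Let $\mathcal D=\{\eta L\le1/(32M)\}$. By (2),
$$W\notin\mathcal D\quad\Longrightarrow\quad\sum_ia_i\ge\frac n{64M}\quad\text{and}\quad\min_j\mu_j<\ln(32MK).\tag{4}$$

The *leading example* is the first maximizer of $a_i$. The *leading batch* consists of $b$ copies of it. This batch has probability $p=n^{-b}$ and mass $A$.

Finally, $\|\nabla\ell_i\|\le\sqrt2\ell_i$, so $\ln L$ is $\sqrt2$-Lipschitz. If $\pi$ is the softmax vector of example $i$, then
$$\|\nabla^2\ell_i\|_{\rm op}\le1-\|\pi\|^2\le\min\{1,2\ell_i\}.$$
Each update map is therefore $(1+\eta)$-Lipschitz. Suppose $\widetilde W_t$ uses the same starting point and batches as $W_t$ but skips some steps, each of norm at most $\epsilon$. Induction gives
$$\|W_t-\widetilde W_t\|\le t(1+\eta)^t\epsilon.\tag{5}$$

### C.2 Preparatory Lemmas

The first lemma shows that bounded updates cannot carry the iterate far. Set $R=10/\gamma$.

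**Lemma C.1 (Confinement).** Let $\theta\ge1$ and $(t-s)N\le e^\theta$. Suppose all slacks at $W_s$ are at least $-\theta$, and $A(W_k)\le\theta$ for $s\le k<t$. Then
$$S_{s,t}\le7\theta/\gamma^2,\qquad|\mu_j(W_t)-\mu_j(W_s)|\le R\theta\quad\text{for all }j.$$

*Proof.* Let $U=W_s+(3\theta/\gamma)W_*$, so that $\mu_j(U)\ge2\theta$. Since $\|\Delta_k\|^2\le2\theta\sigma_k$,
$$\begin{aligned}\|W_{k+1}-U\|^2-\|W_k-U\|^2&\le2\sum_jw_j\big(\mu_j(W_k)-\mu_j(U)+\theta\big)\\&\le2N\sup_\mu e^{-\mu}(\mu-\theta)_+\le Ne^{-\theta}.\end{aligned}$$
Summing gives $\|W_t-U\|\le4\theta/\gamma$. Hence $\|W_t-W_s\|\le7\theta/\gamma$, which implies both claims. ∎

Taking $s=0$ and $\theta=\eta+\ln(Nt)$ shows that every trajectory satisfies
$$S_{0,t}\le7(\eta+\ln(Nt))/\gamma^2\qquad(t\ge1).\tag{6}$$

We next control the reciprocal loss $Y_t=1/(\eta L(W_t))$ after a visit to $\mathcal D$.

**Lemma C.2 (Stable runs).** Start the chain at any point of $\mathcal D$, and let $\chi=\inf\{t:Y_t<16M+\gamma^2t/16\}$. Then
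$$\mathbb E\big[e^{\gamma^2\chi/(256M)};\ \chi<\infty\big]\le1/e.$$

*Proof.* Consider one step $\Delta$ from a state with $Y\ge16M$, and put $g=-\nabla L/L$. By (2), $\sum_ia_i\le n/Y$ and every $\ell_i\le1$. Consequently,
$$\gamma/2\le\langle g,W_*\rangle\le\|g\|\le\sqrt2,\qquad\|\Delta\|\le\sqrt2n/Y\le\sqrt2/16.$$
Along the step, the loss is at most $2L(W)$. Taylor's theorem gives
$$L(W+\Delta)\le L(W)\big(1-\langle g,\Delta\rangle+2\|\Delta\|^2\big).$$
Since $1/x\ge2-x$ for $x>0$, the increment of $Y$ is at least $\xi:=Y(\langle g,\Delta\rangle-2\|\Delta\|^2)$.

We have $\mathbb E\Delta=g/Y$ and
$$\mathbb E\|\Delta\|^2\le\frac{\|g\|^2}{Y^2}+\frac2{bn}\sum_ia_i^2\le\frac{\|g\|^2+2n/b}{Y^2}\le\frac{M\|g\|^2}{Y^2}.$$
Thus $\mathbb E\xi\ge\frac78\|g\|^2$. Also $|\xi|\le2Y\|\Delta\|\le3n$ and $\mathbb E\xi^2\le4M\|g\|^2$.

Take $\nu=1/(16M)$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get
$$\mathbb Ee^{-\nu\xi}\le1-\nu\|g\|^2/2\le e^{-\nu\gamma^2/8}.$$
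So $\exp(-\nu Y_t+\nu\gamma^2t/8)$, stopped at $\chi$, is a nonnegative supermartingale. It starts at or below $e^{-2}$. At a finite $\chi$, it is at least $e^{-1}e^{\gamma^2\chi/(256M)}$. Optional stopping proves the claim. ∎

**Lemma C.3 (Renewal).** Let $\kappa>0$, let $T_0\ge1$ be an integer, and put $\mathcal G=\mathcal D\cup\{\sum_ia_i\ge\kappa\}$. Suppose that for every $t\ge1$, conditionally on the past, one of $W_t,\dots,W_{t+T_0}$ lies in $\mathcal G$ with probability at least $1/2$. Define
$$\Lambda=\frac{56nT_0}{\kappa\gamma^2},\qquad\lambda=\min\Big\{\frac{\gamma^2}{256M},\frac1{8nT_0}\Big\}.$$
Then, with probability at least $1-\delta$,
$$\tau\le2\Lambda\big(\eta+\ln(2\Lambda N)\big)+2\lambda^{-1}\ln(e/\delta).$$

*Proof.* Starting at time 1, alternate two operations.

- Wait until the iterate is in $\mathcal G$.
- If it is then in $\mathcal D$, run until the time $\chi$ of Lemma C.2. Otherwise, take one step.

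Let $t_k$ be the end of the $k$th wait. Set $t_k=\infty$ if an earlier stable run never ends. Put $\epsilon=\lambda T_0\le1/16$ and $\omega=8n\epsilon\le1$.

The length $D$ of a wait is dominated by $T_0$ times a geometric variable of parameter $1/2$. Hence $\mathbb Ee^{\lambda D}\le e^\epsilon/(2-e^\epsilon)\le e^{3\epsilon}$.

A stable run satisfies $\mathbb E[e^{\lambda\chi};\chi<\infty]\le e^{-1}\le e^{-3\epsilon}$. For a single step from a state with $\sum_ia_i\ge\kappa$, convexity and $e^{-x}\le1-\frac12\min\{x,1\}$ give
$$\mathbb Ee^{\lambda-\omega\sigma_t/\kappa}\le\frac{e^\epsilon}n\sum_ie^{-\omega a_i/\kappa}\le e^\epsilon\Big(1-\frac\omega{2n}\Big)\le e^{-3\epsilon}.$$

It follows that $Z_k=\exp(\lambda t_k-\omega S_{0,t_k}/\kappa)$, set to zero when $t_k=\infty$, is a nonnegative supermartingale with $\mathbb EZ_1\le e$. By the maximal inequality, $\sup_kZ_k\le e/\delta$ with probability at least $1-\delta$. On this event, (6) shows that every finite $t_k$ obeys
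$$t_k\le\Lambda(\eta+\ln(Nt_k))+\lambda^{-1}\ln(e/\delta).$$
Since $\ln(Nt)\le\ln(2\Lambda N)+t/(2\Lambda)$, every finite $t_k$ satisfies the stated bound.

The finite $t_k$ increase strictly, so there is a last one. Waits are almost surely finite, so that time begins a stable run that never ends. It therefore satisfies (1). ∎

A *frame* is a list $F$ of vectors in $\operatorname{conv}\{u_j\}$ whose pairwise inner products are at most $\gamma^2/2$. A constraint $j$ is *blocked* by $F$ if $\langle u_j,f\rangle>\gamma^2/4$ for some $f\in F$. Otherwise it is *free*.

**Lemma C.4 (Frames; after Gong and Li, 2026).**

1. A frame has at most $m$ elements.
2. Let $D=\sum_jw_ju_j$ with $w_j\ge0$ and $S=\sum_jw_j\ge8/\gamma^2$. If the constraints blocked by a frame $F$ have total weight at most 1, then $(F,D/S)$ is a frame.

*Proof.* For a frame of size $k$,
$$k^2\gamma^2\le\Big\|\sum_{f\in F}f\Big\|^2\le2k+k^2\gamma^2/2,$$
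so $k\le4/\gamma^2$. A linear dependence would express some vector $V$ as a nonnegative combination of each of two disjoint sublists, with coefficient sums $s\ge s'$ and $s>0$. Then $\gamma^2s^2\le\|V\|^2\le\gamma^2ss'/2$, which is impossible. Hence $k\le r$.

For part 2, every $f\in F$ satisfies $\langle D/S,f\rangle\le\gamma^2/4+2/S\le\gamma^2/2$. ∎

### C.3 The Overshoot Lemma

Fix a constant $\beta_0\ge\max\{\ln(32MK),8b/\gamma^2\}$ such that
$$\ln(2x)\le\frac{\gamma^2x}{8b}\quad\text{and}\quad2Q^22^x\le e^x\qquad\text{for all }x\ge\beta_0.\tag{7}$$
Let $\beta\ge\beta_0$ be a parameter, and define the horizon $H=\lfloor e^\beta/N\rfloor\ge1$.

A *$\psi$-wait* runs the chain until $A>\psi$ or $W\in\mathcal D$. It may have length zero. If $\beta\le\psi<\eta/2$, then (3) and Lemma C.1 imply:

> **(W)** During the first $H$ steps of a $\psi$-wait, endpoint included, each slack stays within $R\psi$ of its initial value.

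Let $z\ge\beta$ with $Qz<\eta/2$, and put $\psi_k=(160b/\gamma^3)^{m+1-k}z$. Then
$$\psi_1=Qz,\qquad\psi_{m+1}=z,\qquad2R\psi_{k+1}=\frac{\gamma^2\psi_k}{8b}.$$
An *attempt at scale $z$* has $m$ stages. Stage $k$ is a $\psi_k$-wait followed by one step. The attempt stops and *succeeds* as soon as one of the following occurs:

- $W\in\mathcal D$;
- $A\ge\frac12\min\{\eta,e^z\}$;
- $H$ steps have elapsed since the attempt began.

**Lemma C.5 (Overshoot).** If $b\ge2$, an attempt started at any point succeeds with probability at least $q$.

*Proof.* Consider the following invariant: at the start of stage $k$, there is a frame $F$ of size $k-1$ whose blocked constraints all have slack at least $2R\psi_k$. It holds for $k=1$ with the empty frame.

Suppose it holds at stage $k$ and the wait ends without success. Then $\psi_k<A<\eta/2$. By (W), blocked constraints have slack $\mu_j\ge R\psi_k$, so their weights $\alpha_j$ sum to at most $Ne^{-\beta}\le1$. Write $\mu_j^+$ for the slack after the next step. Call the batch

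- *soft* if it contains the leading example and $\mu_j^+\ge\mu_j/(4b)$ for every blocked $j$;
- *overshooting* if $\mu_j^+\le-\mu_j/(4b)$ for some blocked $j$.

An overshooting batch produces a slack of at most $-R\psi_k/(4b)\le-z$. By (2), the attempt succeeds.

A soft batch preserves the invariant. Its step $\Delta$ has mass $\sigma\ge A/b\ge8/\gamma^2$, so $(F,\Delta/\sigma)$ is a frame by Lemma C.4. Previously blocked constraints retain slack at least $R\psi_k/(4b)\ge2R\psi_{k+1}$. By (3) and (7), newly blocked ones have slack at least
$$\frac{\gamma^2\sigma}4-\ln(2A)\ge\frac{\gamma^2A}{8b}\ge2R\psi_{k+1}.$$

After $m$ soft batches, every constraint is blocked, since a free $u_j$ would extend the frame. All slacks are then at least $\beta$, so $W\in\mathcal D$ by (4). It remains to bound the probability of drawing suitable batches.

*Any $b\ge2$.* In stage 1, the leading batch $(i_1,\dots,i_1)$ is soft. It blocks every constraint of example $i_1$, because their mutual inner products are at least $\gamma^2/2$. Hence $a_{i_1}\le1$ at the end of each later wait.

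At a later stage, let $i$ be the leading example. If $\langle u_j,v_i\rangle\le-\frac32\mu_j$ for some blocked $j$, then $(i,\dots,i)$ is overshooting. Otherwise $(i,i_1,\dots,i_1)$ is soft, because every blocked $j$ has $\mu_j\ge R\beta\ge80$ and
$$\mu_j^+\ge\mu_j-\frac3{2b}\mu_j-2\ge\frac{\mu_j}4-2\ge\frac{\mu_j}{4b}.$$
This is where $b\ge2$ is needed. Each stage thus has a suitable batch of probability $p$, and the attempt succeeds with probability at least $p^m$.

*The case $b\ge n\ln(2nm)$.* Call a batch *full* if it contains every example. A batch fails to be full with probability at most $ne^{-b/n}\le1/(2m)$.

Suppose a full batch is not soft, so that $\mu_j^+<\mu_j/(4b)$ for some blocked $j$. Some entry $i$ of the batch then contributes $\langle u_j,v_i\rangle/b\le-\mu_j/(2b)$. The example that owns $j$ is also present, and its contribution is nonnegative. Replacing one occurrence of that example by $i$ gives an overshooting batch.

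This operation changes one entry, so each overshooting batch has at most $bn$ preimages. At each stage, therefore,
$$\mathbb P(\text{overshooting})\ge\frac1{bn}\,\mathbb P(\text{full and not soft}).$$

Follow the attempt for as long as the batches ending its stages are full and soft. Let $P_1$ be the probability that it succeeds during this period. Let $P_2$ be the probability that the period ends with a full batch that is not soft. The only other possibility is a batch that is not full, so $P_1+P_2\ge1/2$. The period ends with an overshoot with probability at least $P_2/(bn)$. Success thus has probability at least $P_1+P_2/(bn)\ge1/(2bn)$. ∎

### C.4 Proof of Theorem 4.1

> **Proof Roadmap.** We bound the time during which a given frame keeps its blocked constraints negligible. This time splits into at most $h$ phases. Each phase contains a bounded expected number of waits, and each wait is governed by a larger frame. Induction and Lemma C.3 then give the theorem.

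Put $\Theta=\eta/Q$. For a frame $F$, let
$$\Omega_F=\{W\notin\mathcal D:\ A(W)\le\Theta,\ \ \mu_j(W)\ge\beta\text{ for all }j\text{ blocked by }F\}.$$
Let $\zeta$ be the minimum of $H$ and the exit time from $\Omega_F$. Let $\mathcal T_k$ be the supremum of $\mathbb E\zeta$ over all starting points and all frames with at least $m-k$ elements.

**Lemma C.6.** If $\max\{\beta_0,h\}\le\beta\le\Theta$, then $\mathcal T_k\le C\beta^{k-1}$ for $1\le k\le m-1$. The constant does not depend on $\beta$.

*Proof.* Let $t_0$ be the first iteration at which the leading batch is drawn, so $\mathbb E(t_0+1)=1/p$. For $t_0<t<\zeta$, write
$$D=W_t-W_{t_0}=\sum_jw_ju_j,\qquad S=S_{t_0,t}=\sum_jw_j.$$
Blocked constraints carry total weight at most $NHe^{-\beta}\le1$. By the choice of $t_0$ and Lemma C.1, $A(W_{t_0})\le S\le7\Theta/\gamma^2\le\eta$. Thus (3) gives
$$\mu_j(W_t)\ge\langle u_j,D\rangle-\ln(2S).\tag{8}$$
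Each step before $\zeta$ has mass at least $1/(64M)$ with conditional probability at least $p$, by (4). Hence, for $x\ge0$,
$$\mathbb E\,\#\{t\in(t_0,\zeta):S_{t_0,t}\le x\}\le(64Mx+1)/p.\tag{9}$$

*The case $k=1$.* Any two free constraints satisfy $\langle u_j,u_{j'}\rangle>\gamma^2/2$. Otherwise, appending both would give a frame with more than $m$ elements.

For $t_0<t<\zeta$, (4) provides a constraint with slack below $\ln(32MK)\le\beta$. It must be free, so (8) yields
$$\tfrac{\gamma^2}2(S-1)-2-\ln(2S)\le\ln(32MK).$$
Thus $S\le C$ at all these times, and (9) gives $\mathcal T_1\le C$.

*Phases for $k\ge2$.* Set $z_1=\beta$. Let $z_{l+1}=2z_l$ if $b=1$, and $z_{l+1}=2^{z_l}$ if $b\ge2$. Phase $l$ consists of the times $t\in(t_0,\zeta)$ with
$$Q^2z_l\le S_{t_0,t}<Q^2z_{l+1}.$$
Since $S\le\eta$, a nonempty phase has $l\le h$ and $Qz_l<\eta/2$. By (9), the times before $\zeta$ that belong to no phase contribute at most $C\beta$ in expectation.

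*The cost of a wait.* Consider a $\psi$-wait with $z_l\le\psi\le Qz_l$ that starts at a time $t$ in phase $l$. By Lemma C.4, $F'=(F,D/S)$ is a frame. By (7) and (8), each newly blocked constraint has slack at least
$$\gamma^2S/4-\ln(2S)\ge\gamma^2Q^2z_l/8\ge2RQz_l.$$
By (W), the chain stays in $\Omega_{F'}$ until the wait ends or $\zeta$ occurs. The part of the wait before $\zeta$ therefore has conditional expected length at most $\mathcal T_{k-1}$.

*The number of waits.* Cover phase $l$ by consecutive rounds.

For $b=1$, a round is a $Qz_l$-wait followed by one step. Unless the phase has already ended, this step has mass above $Qz_l$ with probability at least $p$. The phase has width $Q^2z_l$, so the expected number of rounds is at most $(Q+2)/p$.

For $b\ge2$, a round is an attempt at scale $z_l$ followed by one step. After a successful attempt, either $\zeta$ has occurred or $A\ge e^{z_l}/2\ge Q^2z_{l+1}$, by (7). In the latter case, a leading batch ends the phase. By Lemma C.5, the expected number of rounds is at most $1/(pq)$.

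A round has at most $m$ waits and $m+1$ other steps. Summing over those that begin within the phase, and then over phases, gives
$$\mathcal T_k\le C\beta+Ch(1+\mathcal T_{k-1}).$$
Since $h\le\beta$, induction completes the proof. ∎

*Proof of Theorem 4.1.* By (4), Lemma C.3 applies with $T_0=1$ and $\kappa=n/(64M)$. Then $\Lambda=3584M/\gamma^2$ and $1/\lambda=256M/\gamma^2$, which proves the second bound. This also implies the first bound for $\eta\le\eta_0$, so assume that $\eta$ is large.

Take $\beta=\beta_1+h$ and $T_0=\lceil2C\beta^{m-2}\rceil$, with $C$ from Lemma C.6. Choose the constant $\beta_1\ge\beta_0$ so large that $T_0\le H$ for every $h\ge1$. For $\eta\ge\eta_0$, we have $\beta\le\Theta$ and $\beta\le\gamma^2\eta/16-\ln\eta$.

Start a $\Theta$-wait at any time $t\ge1$, and consider the one-element frame $F=(W_t/S_{0,t})$. Since $S_{0,t}\ge\eta/2$, its blocked constraints have slack at least $\gamma^2\eta/8-\ln\eta$. By (W), they lose at most $R\Theta\le\gamma^2\eta/16$. So the chain stays in $\Omega_F$ until the wait ends or $H$ steps have passed.

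By Lemma C.6 with $k=m-1$ and Markov's inequality, the wait ends within $T_0$ steps with probability at least $1/2$. Apply Lemma C.3 with $\kappa=\Theta$. Here $\Lambda\le CT_0/\eta\le C$ and $1/\lambda\le CT_0$. With probability at least $1-\delta$, therefore,
$$\tau\le CT_0\ln(e/\delta)\le Ch^{m-2}\ln(e/\delta).$$
Both bounds are deterministic numbers, so we may use the smaller one. ∎

### C.5 Proof of Corollary 4.2

For $m\ge3$, either choice of stepsize gives $h=1+k\le2k$. If $c$ is small enough, Theorem 4.1 yields $\tau\le T/2$ with probability at least $1-\delta$. For $m=2$, this holds for any $\eta\ge1$ once $T\ge C\ln(e/\delta)$. In each case, (1) gives $L(W_T)\le32/(\eta\gamma^2T)$. ∎

### C.6 Proof of Theorem 4.3

> **Proof Roadmap.** At scale $\ln\eta$, one overshoot raises $A$ to $\eta/2$, and (6) limits how often this happens. With two classes, some example always has a negligible gradient. Sampling only that example delays the trajectory, so a large loss is unlikely at any prescribed time.

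Theorem 4.1 gives
$$\mathbb P(\tau>t)\le e^{1-t/T_1},\qquad T_1=Ch^{m-2}.\tag{10}$$

*Part 1.* Call $t$ a *spike* if $A(W_t)>Q\ln\eta$. Take $\eta_0$ so large that $Q\ln\eta<\eta/2$ and $\ln\eta\ge\beta_0$. At any time that is not a spike, (2) gives $L\le2Q\ln\eta/\eta$. It suffices to count spikes.

Use $z=\beta=\ln\eta$, so that $H=\lfloor\eta/N\rfloor$. Start an attempt at the first spike. Start each later attempt at the first spike strictly after the preceding attempt ends. Only start attempts before time $H$.

No spike occurs in a wait before its endpoint. Each attempt therefore contains at most $m+1$ spikes, including its final time.

If an attempt ends in $\mathcal D$, then by Lemma C.2 there is probability at least $1/2$ that $A\le n\eta L\le1/16$ forever after. By Lemma C.5, each attempt thus has conditional probability at least $q/2$ of either being the last attempt or ending before $H$ with $A\ge\eta/2$.

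A state with $A\ge\eta/2$ has expected step mass at least $\eta/(2n)$, while $S_{0,H}\le14\eta/\gamma^2$ by (6). The expected number of such states before $H$ is at most $28n/\gamma^2$. Hence
$$\frac q2\,\mathbb E[\text{number of attempts}]\le1+\frac{28n}{\gamma^2}.$$
The expected number of spikes before $H$ is therefore at most $116mn/(q\gamma^2)$.

There are no spikes from time $\tau$ onward. By (10), the times $t\ge H$ contribute at most $\sum_{t\ge H}e^{1-t/T_1}\le1$ for $\eta\ge\eta_0$. This proves part 1.

*Part 2.* If $T>\sqrt\eta$, then $T_1\le C\eta^{1/4}\le C\sqrt T$, and (10) suffices. Assume $T\le\sqrt\eta$.

Let $W=\sum_jw_ju_j$ with $w_j\ge0$ and $S=\sum_jw_j\ge\eta/2$. Since
$$\sum_jw_j\langle u_j,W\rangle=\|W\|^2\ge\gamma^2S^2,$$
some $j$ has $\langle u_j,W\rangle\ge\gamma^2\eta/2$. For $K=2$, each example has just one constraint. Hence $\min_ia_i(W)\le\eta e^{-\gamma^2\eta/2}$.

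Define $\widetilde W_t$ using the same batches as $W_t$, with one change. At times $t\ge1$, skip the step if the batch consists solely of the first minimizer of $a_i(\widetilde W_t)$. By (5), for $t\le4T$ and $\eta\ge\eta_0$,
$$\|W_t-\widetilde W_t\|\le4\sqrt\eta\,(1+\eta)^{4\sqrt\eta}\sqrt2\,\eta e^{-\gamma^2\eta/2}\le1/4.$$
The two losses are then within a factor of 2. Put $E=\{L>4Q\ln\eta/\eta\}$. Part 1 gives $\sum_{t\le4T}\mathbb P(\widetilde W_t\in E)\le\Gamma$, and it remains to bound $\mathbb P(\widetilde W_T\in E)$.

A step is skipped with probability exactly $p\le1/4$, whatever the state. Hence $(\widetilde W_t)_{t\ge1}$ has the law of $(X_{V_t})_{t\ge1}$. Here $X$ is the Markov chain of unskipped steps, and $V$ is an independent counting process with $V_t\sim\mathrm{Bin}(t-1,1-p)$.

Markov's inequality for the number of skips gives $\mathbb P(V_{4T}\ge T-1)\ge1/2$. On this event, $V$ visits each of $0,\dots,T-1$. By independence,
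$$\sum_{k<T}\mathbb P(X_k\in E)\le2\Gamma.$$
The largest point probability of $V_T$ is at most $C/\sqrt T$. Therefore
$$\mathbb P(\widetilde W_T\in E)=\sum_{k<T}\mathbb P(V_T=k)\,\mathbb P(X_k\in E)\le C/\sqrt T.\qquad∎$$

## Appendix D. Proof of Theorem 5.1

> **Proof Roadmap.** The first batch sets the slacks of two opposing examples, which then take turns driving the updates. For $b\ge2$, each turn adds at most one level to a tower. For $b=1$, the initial slacks can be tuned so that the updates grow only geometrically.

### D.1 The Dataset

Choose unit vectors $f_0,f_1,f_2\in\mathbb R^3$ with $\langle f_1,f_2\rangle=-1/2$ and $\langle f_0,f_i\rangle=c_i\in[0,1/10]$ for $i=1,2$. This Gram matrix has smallest eigenvalue at least $1/2-\sqrt2/10>1/3$. So the vectors exist and are independent, and their convex hull is at distance at least $1/3$ from the origin.

Take $n-2$ copies of $f_0/\sqrt2$ with label 1, and one copy each of $-f_1/\sqrt2$ and $-f_2/\sqrt2$ with label 2. The constraint vectors $u_i=f_i(e_1-e_2)^\top/\sqrt2$ have the same Gram matrix as the $f_i$. Hence Assumption 2.1 holds with $\gamma=1/3$.

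Condition on the first batch containing only copies of example 0. This has probability $(1-2/n)^b$ and gives $W_1=\eta u_0/2$. From then on, $\mu_0\ge\eta/2-\ln\eta$, because $c_1,c_2\ge0$. By choosing $c_1,c_2$, we can give $\mu_1(W_1)$ and $\mu_2(W_1)$ any values in $[-\ln\eta,\eta/20-\ln\eta]$.

Below, exactly one of examples 1 and 2 has negative slack. We call it *active* and the other *passive*. A *firing* is a step whose batch contains the active example. We take $\eta$ sufficiently large throughout. Both claims are immediate at $t=0$.

### D.2 Batch Size at Least Two

Let $T=\lfloor\frac12\log^*\eta\rfloor$, and start with slacks $(-10T,10T)$. We show that initially, and after each firing up to time $T$, the active and passive slacks are $(-x,y)$ with
$$10T\le x\le y\le3x,\qquad2^{4x}\le\eta.\tag{11}$$

Examples with nonnegative slack have $a_i\le1$. Up to and including the next firing, they move each slack by at most $T\le x/10$ in total. By (2), the active example enters that firing with a coefficient
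$$w\in\big[e^{0.9x}/(2b),\ e^{1.1x}\big].$$
For large $\eta$, this gives $w\ge100x$. The two examples exchange roles, and the new values satisfy
$$x'\in[w/2-3.1x,\ w/2],\qquad y'\in[w-1.1x,\ w].$$
Thus $x\le x'\le y'\le3x'$ and $4x'\le4^{x+1}\le2^{4x}$. After at most $T$ firings,
$$2^{4x}\le\mathrm{tow}\big(T+1+\log^*(40T)\big)\le\mathrm{tow}(\log^*\eta-1)<\eta.$$
This proves (11). In particular, $A(W_t)\ge\frac12e^{9T}\ge1$ for $1\le t\le T$. By (2), $L(W_t)\ge1/(n\eta)>\tilde L$. ∎

### D.3 Batch Size One

Let $T=\lfloor\frac14\ln\eta\rfloor$ and $\phi(w)=\ln\frac w{1-w/\eta}$. An example with slack $-\phi(w)$ has $a_i=w$. For $1\le w\le\eta/2$, we have $0\le\phi(w)\le\ln\eta$.

Set $w_{T+1}=w_{T+2}=\eta/100$. For $k=T,\dots,1$, choose $w_k\in[w_{k+1}/3,w_{k+1}]$ so that
$$w_k-\phi(w_k)=w_{k+1}/2-\phi(w_{k+2}).\tag{12}$$
All candidate values are at least $3^{-T}\eta/100\ge\eta^{2/3}\ge6\ln\eta$. So the left side is at most the right side at the lower endpoint, and at least the right side at the upper endpoint. A solution exists by continuity.

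Consider the process $\widetilde W_t$ that, from time 1 onward, skips every step other than a firing. Choose the initial slacks so that, for $k=1$, the active and passive slacks before firing $k$ are
$$\big(-\phi(w_k),\ \ w_k/2-\phi(w_{k+1})\big).$$
That firing adds $w_k$ to the first slack and subtracts $w_k/2$ from the second. By (12), the same formula then holds for $k+1$ with the roles exchanged. Hence $A(\widetilde W_t)\ge\eta^{2/3}$ for $1\le t\le T$.

All other slacks are at least $\eta^{2/3}/3$, so each skipped step has norm at most $\exp(-\eta^{2/3}/3)$. By (5), $\|W_t-\widetilde W_t\|\le1/4$ for $t\le T$. Therefore
$$L(W_t)\ge\tfrac12L(\widetilde W_t)\ge\frac{\eta^{-1/3}}{2n}\ge\eta^{-1/2}.\qquad∎$$
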